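# Identifying All ε-Best Arms in Misspecified Linear Bandits: The Exact Threshold for Instance Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples does a given instance need when a large library is screened with a linear model whose error $L$ is comparable to the gaps? The characteristic time $T^*_L$ gives a lower bound, but under misspecification such bounds have been matched only asymptotically. We give an algorithm that identifies all $\varepsilon$-best arms at every confidence level with $T^*_{cL}$ samples, up to logarithmic factors and an additive dimension term. We also determine exactly how large the constant $c$ must be. If the margins $\alpha$ and $\beta$ above and below the cutoff satisfy $\alpha\le\gamma\beta$, the critical value is
$$c^*(\gamma)=3+2\gamma+2\sqrt{\gamma(1+\gamma)}.$$
Above it, the loss is polylogarithmic. Below it, every algorithm loses a factor exponential in the dimension on some instance. If the best arm must also be named, as in best arm identification, there are two transitions. The loss is linear in the number of arms for $c<2$, exponential in the dimension for $2<c<3$, and polylogarithmic for $c>3$.

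*Key words:* ranking and selection; pure exploration; model misspecification; optimal design; instance optimality

## 1. Introduction

A decision-maker runs noisy experiments on $K$ candidates and wants every candidate whose mean is within $\varepsilon$ of the best. In drug discovery, $K$ is too large to test each compound, so one relies on a linear model with $d\ll K$ features. The model is only approximate, with an error of up to $L$ on each arm.

Li et al. (2025) study this problem. Their misspecified guarantee requires the smallest margin $\xi$ to exceed $2L\sqrt d$, and then gives about $d/\xi^2$ samples. With smaller margins the problem remains solvable, since any arm can be tested directly. The learner must then decide, without knowing the instance, which arms to infer from the model and which to measure.

The natural benchmark is the characteristic time $T^*_L(\mu)$, the cost of verifying the answer when the means $\mu$ are known. Matching $T^*_{cL}(\mu)$ amounts to matching this benchmark with all gaps divided by $c$. In linear or unstructured bandits, that changes the cost by a constant. Under misspecification it can change the cost exponentially, so the value of $c$ matters.

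### 1.1. Main Contributions

The *price* at inflation $c$ is the worst-case ratio, for the best algorithm, between its sample complexity and $(T^*_{cL}+d)\log(1/\delta)$. Here $\delta$ is the risk. The table summarizes our results, up to powers of $\log(K/\xi)$.

| Inflation | All $\varepsilon$-best arms, $\alpha\le\gamma\beta$ | The same, with the best arm named |
|---|---|---|
| $1\le c<2$ | $\Theta(K)$ | $\Theta(K)$ |
| $2<c<3$ | at least $e^{\Omega(d)}$ | $e^{\Theta(d)}$ |
| $3<c<c^*(\gamma)$ | at least $e^{\Omega(d)}$ | $O(1)$ |
| $c>c^*(\gamma)$ | $O(1)$ | $O(1)$ |

- *Instance Optimality without a Margin Condition:* Our algorithm, LinCERT, works for every feature matrix and needs no relation between $L$ and $\xi$. The last column also needs no condition on $\alpha/\beta$.
- *Exact Threshold:* Theorems 1 and 2 show that $c^*(\gamma)$ is the critical inflation for identifying all $\varepsilon$-best arms.
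- *Two Transitions:* Theorems 1 and 3 give the last column. In particular, $T^*_L$ itself is unattainable at fixed confidence, even for best arm identification with $d=2$.

### 1.2. Related Literature

**Pure Exploration.** The characteristic time comes from Garivier and Kaufmann (2016). Fiez et al. (2019) match it up to logarithms for best arm identification in exactly linear bandits. Guessing an answer and then verifying it follows Karnin (2016). Handicapping the benchmark is standard in online algorithms (Sleator and Tarjan 1985). A related slack in the Lipschitz constant appears in certified optimization (Bachoc et al. 2021, Zhao 2026).

**All $\varepsilon$-Best Arms Identification.** Mason et al. (2020) and Al Marjani et al. (2022) show that, in unstructured bandits, finding a near-best arm can cost much more than the characteristic time. That effect is one ingredient of our lower bound. Our pairwise elimination step is modeled on Mason et al. (2022).

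**Misspecified Linear Bandits.** The closest work is Réda et al. (2021). Their top-$m$ algorithm attains $T^*_L$ as $\delta\to0$, but its finite-time bound is polynomial in $K$ unless $KL$ is small. Camilleri et al. (2021), Zhu et al. (2022) and Mason et al. (2022) give finite-time guarantees above an error floor set by the misspecification. We use the robust importance-weighted estimator of Camilleri et al.

Du et al. (2020) and Lattimore et al. (2020) use nearly orthogonal features to prove exponential worst-case bounds. We use similar features, but our instances must also be cheap to verify. The bias–variance duality below is classical (Sacks and Ylvisaker 1978, Donoho 1994).

## 2. Problem Formulation

**Notations.** A *design* is a vector $n\in\mathbb R_+^K$, with size $|n|=\sum_i n_i$. Write $\|h\|_n^2=\sum_i n_ih_i^2$ and $\|w\|_{1/n}^2=\sum_i w_i^2/n_i$, where $0/0=0$. By Cauchy–Schwarz, $\|w\|_1\le\sqrt{|n|}\,\|w\|_{1/n}$. The unit vectors are $e_j$.

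**Setting.** The feature matrix $\Psi\in\mathbb R^{K\times d}$ has rank $d$ and rows $a_i^\top$. Pulling arm $i$ returns an independent $\mathcal N(\mu_i,1)$ reward, where
$$\mu\in M_L:=\{\Psi\theta+e:\ \theta\in\mathbb R^d,\ \|e\|_\infty\le L\}.$$
For the analysis, arm 1 is a best arm and $\Delta_j=\mu_1-\mu_j$. Arms in $G_\varepsilon(\mu)=\{j:\Delta_j\le\varepsilon\}$ are *good*, and the others are *bad*. We consider two tasks.

- **Task A:** the answer is $G_\varepsilon(\mu)$.
- **Task B:** the answer is $(G_0(\mu),G_\varepsilon(\mu))$. For $\varepsilon=0$, this is best arm identification.

The margins are
$$\alpha=\min_{j\ne1\text{ good}}(\varepsilon-\Delta_j),\qquad \beta=\min_{j\text{ bad}}(\Delta_j-\varepsilon),\qquad \xi=\min\Big\{1,\min_{j\neq1}|\Delta_j-\varepsilon|\Big\}.$$
We set $\alpha=0$ if only arm 1 is good, and $\beta=\infty$ if no arm is bad. For Task B, the minimum defining $\xi$ also includes $\min_{j\ne1}\Delta_j$. Sample bounds concern instances with $\xi>0$, and we write $\Lambda=\log(4K/\xi)$.

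**Assumption 1.** The bound $L$ is known, and $L\sqrt d\le1$.

The inequality compares $L$ with the noise level and does not involve the gaps. Rescaling the rewards removes it, at the cost of a factor $1+dL^2$.

### 2.1. Probably Approximately Correct Algorithm Framework

**Definition 1 ($\delta$-PAC Algorithm).** An algorithm with stopping time $\tau_\delta$ is $\delta$-PAC if, for every $\mu\in M_L$, it stops with a wrong answer with probability at most $\delta$.

Throughout, $\delta\le1/10$.

### 2.2. Optimal Design of Experiment

If $\Psi^\top w=\Psi^\top y$, then $\langle w,\mu\rangle$ differs from $\langle y,\mu\rangle$ by at most $L\|w-y\|_1$. The choice $w=y$ is direct measurement, and other choices rely on the model.

**Lemma 1 (Bias–Variance Duality).** For every design $n$ and vector $y$,
$$\rho_n(y):=\sup\{\langle y,h\rangle:h\in M_L,\ \|h\|_n\le1\}=\min_{\Psi^\top w=\Psi^\top y}\big\{L\|w-y\|_1+\|w\|_{1/n}\big\}.$$

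For a finite set $Y$ and a scale $x>0$, we solve the second-order cone program
$$\min_{n,(w^y)}|n|\quad\text{s.t.}\quad \Psi^\top w^y=\Psi^\top y,\quad L\|w^y-y\|_1\le x,\quad \|w^y\|_{1/n}\le x\quad(y\in Y).\tag{1}$$
By Lemma 1, any design with $\rho_n(y)\le x$ for all $y\in Y$ is feasible.

## 3. Lower Bound and Problem Complexity

For $c\ge1$, the characteristic time is
$$T^*_{cL}(\mu)=\min\{|n|:\ \|\lambda-\mu\|_n^2\ge2\text{ for every }\lambda\in M_{cL}\text{ whose answer differs from that of }\mu\}.\tag{2}$$
It is nondecreasing in $c$. Rescaling gives $T^*_{cL}(\mu;\varepsilon)=c^{-2}T^*_L(\mu/c;\varepsilon/c)$. The standard change of measure shows that every $\delta$-PAC algorithm has
$$\mathbb E_\mu[\tau_\delta]\ge T_L^*(\mu)\log\frac1{2.4\delta}$$
(Garivier and Kaufmann 2016, Réda et al. 2021). The next theorem shows how far this bound can be from attainable.

**Theorem 1 (Lower Bound).** Fix $L\in(0,1]$. In each case below, there are a feature matrix and a finite family of instances in $M_L$ with $\xi\ge L$ and $T^*_{cL}\le Cd/L^2$. Every $\delta$-PAC algorithm satisfies
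$$\mathbb P_\mu\big(\tau_\delta>N/(CL^2)\big)\ge1/2$$
on some member of the family. The constants depend only on $c$ and $\gamma$.

(a) Either task, any $\varepsilon\ge0$, and $1\le c<2$. Here $d=2$, $\alpha=0$, $N$ is arbitrary, and $K=2N+1$.

(b) Either task, any $\varepsilon\ge0$, and $1\le c<3$. For infinitely many $d$, we have $\alpha=0$, $\log K=O(d)$, and $N\ge\exp\big((3-c)^2(d-1)/288\big)$.

(c) Task A, any $\gamma>0$, $1\le c<c^*(\gamma)$, and $\varepsilon\ge CL$. For infinitely many $d$, we have $\alpha\le\gamma\beta$, $\log K=O(d)$, and $N\ge e^{d/C}$.

The proof is in Section EC.1.

## 4. Algorithm and Upper Bound

### 4.1. Algorithm

LinCERT collects confidence intervals for affine functions $f(\lambda)=\langle y,\lambda\rangle-t$, evaluated at $\lambda=\mu$. The vector $y$ is always $e_j$ or $e_j-e_k$. The parameters $\eta\in(0,1/100]$ and $q_*\in(0,1)$ depend only on $c$ and $\gamma$, and are set in Section EC.2.

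**Estimation.** A pilot experiment with $O(d\log(K/\delta))$ samples gives $\hat\mu$ with $\|\hat\mu-\mu\|_\infty\le4$, with high probability. Given a design $n$ and weights $w$, draw $I\sim n/|n|$, observe its reward $X$, and form
$$\langle w,\hat\mu\rangle+|n|\,w_I(X-\hat\mu_I)/n_I.\tag{3}$$
This is unbiased for $\langle w,\mu\rangle$. The estimate $Z(w)$ is the median of $\lceil8\log(16K^2u^2/\delta)\rceil$ block means, each over $\lceil68|n|/\eta^4\rceil$ fresh draws. Here $u$ numbers the sampling rounds of the current thread. All weights in a round share the same draws. If $n=0$, then $w=0$ and $Z(w)=0$.

**Sampling Rule.** For $q\in[0,1)$, call $f$ *resolved* if its latest interval $[z-b,z+b]$ satisfies $|z|-b>q(|z|+b)$. A resolved function is certified positive or certified negative.

> **Algorithm 1. Subroutine: Refine$(F,q,T)$**
> 1. Give each $f\in F$ the interval $[f(\hat\mu)-8,f(\hat\mu)+8]$. Set $x=20$.
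> 2. If all functions are resolved or $x<1/T$, return.
> 3. Solve (1) at scale $x$ for the unresolved functions. If $|n|>T$, return.
> 4. Whenever $y=e_j$ and $|w^y_j|\ge\eta$, replace $w^y$ by $e_j$.
> 5. Sample. Give each unresolved $f$ the interval with center $Z(w^y)-t$ and half-width $L\|w^y-y\|_1+\eta x$.
> 6. Replace $x$ by $(1-\eta)x$ and go to step 2.

**Stopping Rule and Decision Rule.** Let $P$ be the polyhedron of all $\lambda$ that satisfy $\|\lambda-\hat\mu\|_\infty\le4$ and every interval collected so far. Stop as soon as all points of $P$ share one answer, and return it. This can be checked by linear programming.

**The Complete LinCERT Algorithm.**

> **Algorithm 2. LinCERT**
>
> Run the pilot. Then alternate samples between two threads until the stopping rule applies.
>
> *Thread 1.* Run Refine$(\{\lambda_j-\lambda_k-\varepsilon\}_{j\ne k},0,\infty)$. Once a function with second index $k$ is certified positive, drop all functions with that second index. For Task B, repeat with $\varepsilon$ replaced by $0$.
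>
> *Thread 2.* For $T=2,4,8,\dots$:
> 1. Bisect $[\max_j\hat\mu_j-4,\max_j\hat\mu_j+4]$ down to length at most $1/T$. At each midpoint $t$, run Refine$(\{\lambda_j-t\}_j,0,T)$. Keep the lower half if all functions are certified negative, and the upper half otherwise. Let $t_0$ be the final upper endpoint.
> 2. For each power of two $a\in[1/T,T]$ and all $t_1,t_2\in\{t_0+i\eta a:i\in\mathbb Z,\ |i|\eta\le5\}$, make the calls below.
>
> *Task A.*
> - (A1) Refine$(\{\lambda_k-t_1+\varepsilon\}_k,0,T)$. Let $\hat G$ be the arms certified positive.
> - (A2) Refine$(\{\lambda_j-\lambda_k-\varepsilon\}_{k\in\hat G,\,j\ne k},0,T)$.
> - (A3) Refine$(\{\lambda_j-t_2\}_j\cup\{\lambda_k-t_2+\varepsilon\}_{k\notin\hat G},q_*,T)$.
>
> *Task B.*
> - (B1) Refine$(\{\lambda_j-t_1,\ \lambda_j-t_2\}_j,0,T)$. Let $J$ be the arms certified below $t_1$.
> - (B2) Refine$(\{\lambda_j-t_1+\varepsilon,\ \lambda_j-t_2+\varepsilon\}_{j\in J},0,T)$.

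### 4.2. Upper Bounds of the LinCERT Algorithm

**Theorem 2 (Upper Bound, All $\varepsilon$-Best Arms).** Let $\gamma>0$ and $c>c^*(\gamma)$. For every feature matrix, LinCERT is $\delta$-PAC for Task A. For every $\mu\in M_L$ with $\alpha\le\gamma\beta$, with probability at least $1-\delta$,
$$\tau_\delta\le C\,\big(T^*_{cL}(\mu)+d\big)\,\Lambda^2\log(K\Lambda/\delta),\tag{4}$$
where $C$ depends only on $c$ and $\gamma$.

For $r\ge1$, let $m_\Psi(r)$ be the least size of a set $S\subseteq[K]$ such that $\|\Psi\theta\|_\infty\le r\max_{i\in S}|a_i^\top\theta|$ for all $\theta$. This is the inverse of the amplification function of Lattimore et al. (2020).

**Theorem 3 (Upper Bounds, Best Arm Named).** Consider Task B and any $\mu\in M_L$.

(a) For $c>3$, LinCERT is $\delta$-PAC and satisfies (4) with probability at least $1-\delta$. The constant $C$ depends only on $c$.

(b) For $2<c<3$, the same holds with (4) multiplied by $m_\Psi(r)$, where $r=1/(3-c)$. Moreover, $m_\Psi(r)\le e^{Cd}$ for every $\Psi$, and $m_\Psi(r)\le r^{4+24d/r^2}$ when $r\ge3$.

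(c) For either task, a $\delta$-PAC uniform sampling rule uses $O(K(T_L^*(\mu)+1)\log(K\Lambda/\delta))$ samples with probability at least $1-\delta$.

The proofs are in Sections EC.2 and EC.3. As $c\uparrow3$, the exponential rates in Theorems 1(b) and 3(b) agree up to a factor $O(\log\frac1{3-c})$.

## 5. Insights for Model Misspecification

*Where the Constants Come From.* An estimator with bias bound $b$ gives an interval of width $2b$, and the truth may lie at either end. It therefore resolves a gap $g$ when $2b<g$. The benchmark design guarantees $(c-1)b\le g$, and these conditions meet at $c=3$.

For $c>3$, each gap can be learned within a factor $q=(c-3)/(c-1)$. Rejecting an arm in Task A compares two gaps, of sizes $\alpha$ and $\alpha+\beta$. The comparison succeeds when $q^2>\alpha/(\alpha+\beta)$, which is the condition $c>c^*(\alpha/\beta)$.

For $c<3$, progress is still possible once the model error is amplified by less than $(c-1)/(3-c)$. A set of $e^{O(d)}$ arms achieves any fixed amplification above 1. This gives the transition at $c=2$.

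*Free–Wilson Libraries.* Take an additive library with $s$ sites. Each feature vector is a sum of $s$ single-substitution vectors minus $s-1$ copies of a base compound, so $m_\Psi(2s-1)\le d$. Measuring these $d$ compounds to accuracy $\xi/(8s)$ shows that $T^*_{cL}=O(s^2d/\xi^2)$ whenever $\xi\ge8(c+1)sL$. LinCERT inherits this bound automatically. The model error it tolerates does not depend on the number of substituents.

*Unknown Misspecification.* Without a bound on $L$, no algorithm can certify its answer faster than in the unstructured problem (Réda et al. 2021). It can still find the answer.

**Corollary 1.** In the setting of Theorem 2, suppose $0<L\le1/\sqrt d$ is unknown. There is an anytime rule that, with probability at least $1-\delta$, recommends $G_\varepsilon(\mu)$ at all times beyond $O(\log^3(2/L))$ times the bound (4).

*Proof.* Choose $c'\in(c^*(\gamma),c)$ and set $L_i=(c'/c)^{i-1}/\sqrt d$ for $i\ge1$. Run copy $i$ with level $L_i$, inflation $c'$, risk $\delta/(2i^2)$, and a share of the samples proportional to $i^{-2}$. Recommend the output of the stopped copy with the smallest index.

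Let $i$ be the largest index with $L_i\ge L$. With probability at least $1-\delta$, the clean events (Section EC.2.1) of copies $1,\dots,i$ all hold, so none of them errs. Since $c'L_i\le cL$ and $i=O(\log(2/L))$, Theorem 2 shows that copy $i$ stops within the stated time. ∎

## 6. Conclusion

Under misspecification, the characteristic time can be matched at every confidence level, up to logarithmic factors and a constant inflation of the model error. The critical inflation is $c^*(\gamma)$ for all $\varepsilon$-best arms and $3$ when the best arm is also required.

**Future Research Directions.** We do not determine the price exactly at the critical values. For Task A with $2<c<c^*(\gamma)$, we show that it is at least exponential in $d$, but not where it becomes linear in $K$. The logarithmic factors and constants in (4) are not optimized, and we have not tested LinCERT numerically.

---

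# E-Companion

Throughout, $\kappa=c-1$. For $c>3$, direct calculation gives
$$c\gtrless c^*(\gamma)\iff(1-2/\kappa)^2\gtrless\gamma/(1+\gamma).\tag{EC.1}$$

## EC.1. Proof of Theorem 1

### EC.1.1. Step 1: Two Lemmas

**Lemma EC.1.** Fix a base vector $\mu^0$, and let $\mu,\lambda\in M_L$ be random instances. Suppose that, in each of them, any given arm differs from $\mu^0$ with probability at most $1/N$, and by at most $B$. Suppose also that $\mu$ always has answer $o$ and $\lambda$ never does. Then, for every $\delta$-PAC algorithm, some value of $\mu$ has $\mathbb P_\mu(\tau_\delta\le N/(25B^2))\le0.4$.

*Proof.* Let $T=\lfloor N/(25B^2)\rfloor$, and let $E$ be the event of stopping by time $T$ with output $o$. Let $N_i$ count the pulls of arm $i$ up to time $T$. The divergence between the laws up to time $T$ under $\mu^0$ and $\lambda$ is $\frac12\sum_i\mathbb E_{\mu^0}[N_i](\lambda_i-\mu_i^0)^2$. Its average over $\lambda$ is at most $TB^2/(2N)$.

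By Pinsker's and Jensen's inequalities, the average total variation distance is at most $0.1$. The same holds for $\mu$. Since $\mathbb P_\lambda(E)\le0.1$, the average of $\mathbb P_\mu(E)$ is at most $0.3$. Stopping with any other output has probability at most $0.1$. ∎

**Lemma EC.2.** Let $R>1$ and $p=\lceil2R\rceil\sigma$, with $\sigma$ a positive integer. There are $N=\lceil e^{p/(18R^2)}\rceil$ sets $S_k\subseteq[p]$ of size $\sigma$ whose pairwise intersections have size at most $\sigma/R$.

*Proof.* This is the Gilbert–Varshamov argument. Split $[p]$ into $\sigma$ equal blocks, and consider sets with one element from each block. A random such set meets a fixed one in a binomial number of points, with mean at most $\sigma/(2R)$. By Chernoff's bound, this number exceeds $\sigma/R$ with probability at most $e^{-\sigma/(6R)}$. A maximal family therefore has at least $e^{\sigma/(6R)}\ge e^{p/(18R^2)}$ members. ∎

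Put $u_k=\mathbf 1_{S_k}/\sigma$ and $u_0=0$. Then
$$\langle u_k,\mathbf 1_{S_k}\rangle=1,\qquad 0\le\langle u_j,\mathbf 1_{S_k}\rangle\le1/R\quad(j\ne k).\tag{EC.2}$$
We describe means and $\varepsilon$ in units of $L$, and designs in units of $L^{-2}$.

### EC.1.2. Step 2: Parts (a) and (b)

For (a), take $R=p=1$ and $S_k=\{1\}$ for all $k\in[N]$, so that (EC.2) holds. For (b), take $R=4/(3-c)$ and use Lemma EC.2. In both cases,
$$g:=\tfrac12\big(2R+1-\kappa R-c\big)>0.$$
The parameter is $(\theta,\vartheta)\in\mathbb R^{p+1}$, and the arms are as follows.

| Arm | Linear part | Base mean |
|---|---|---|
| calibrators, $N$ copies for each $i\in[p]$ | $\theta_i$ | $1$ |
| target $k\in[N]$ | $R\langle u_k,\theta\rangle$ | $1$ |
| reference | $\vartheta$ | $\varepsilon+2R+1-g$ |

*The instance $\mu$.* For each $i$, lower one uniformly chosen calibrator to mean $-1$, and call it a *needle*. Taking $\theta=0$ shows that $\mu\in M_L$. Only the reference is good, and $\beta=2R-g\ge1$.

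*The instance $\lambda$.* Starting from the base, raise a uniformly chosen target $k$ to $2R+1$. This makes it good. With $\theta=2\cdot\mathbf 1_{S_k}$, all residuals lie in $[-1,1]$ by (EC.2). Lemma EC.1 applies with $B=2RL$.

*The characteristic time.* Put $z=g/(R+1)$. Consider any point of $M_{cL}$ that differs from $\mu$ by less than $z$ at the needles and the reference. Its parameter has $\theta_i<\kappa+z$. Every non-reference mean is therefore below $R(\kappa+z)+c=2R+1-g-z$. The reference exceeds this level by more than $\varepsilon$, so the answer is unchanged. Placing weight $2/z^2$ on these $d$ arms gives $T^*_{cL}\le2d/(zL)^2$.

### EC.1.3. Step 3: Part (c)

Since $T^*_{cL}$ is monotone in $c$, we may assume $3<c<c^*(\gamma)$. Set
$$q=1-2/\kappa,\qquad\omega=5c+3,\qquad C_1=2c+4+\omega(c+1).$$
Take $R$ large in terms of $c$ and $\gamma$, with $qR\ge\omega$. Then take $\varepsilon$ large in terms of $R$ and $c$. The parameter is $(\theta,\theta',\vartheta_1,\vartheta_2,\vartheta_3)\in\mathbb R^{2p+3}$.

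| Arm | Linear part | Base mean |
|---|---|---|
| calibrators, $N$ copies per coordinate | $\theta_i$ or $\theta'_i$ | $1$ |
| target $k\in[N]$ | $R\langle u_k,\theta\rangle$ | $1$ |
| leader $v\in\{0,\dots,N\}$ | $\vartheta_1+qR\langle u_v,\theta'\rangle$ | $\varepsilon+2R$ |
| shadow $(v,k)\in\{0,\dots,N\}^2$ | $\vartheta_2+R\langle u_k,\theta\rangle+\omega\langle u_v,\theta'\rangle$ | $\varepsilon+1-\omega$ |
| marginal arm | $\vartheta_3$ | $\kappa R+C_1+1$ |

In the base, $\theta=\theta'=0$, and the $\vartheta_i$ are chosen so that every residual is $+1$.

*The instance $\lambda$.* Choose $k\in[N]$ uniformly. Raise target $k$ and all shadows $(\cdot,k)$ by $2R$. Taking $\theta=2\cdot\mathbf 1_{S_k}$ shows that $\lambda\in M_L$. Target $k$ now has mean $2R+1$ and the largest mean is $\varepsilon+2R$, so target $k$ is good.

*The instance $\mu$.* Choose $v\in[N]$ uniformly. Raise leader $v$ by $2qR$ and all shadows $(v,\cdot)$ by $2\omega$. Plant one random needle of mean $-1$ for each $\theta_i$, and for each $\theta_i'$ with $i\notin S_v$. Taking $\theta=0$ and $\theta'=2\cdot\mathbf 1_{S_v}$ shows that $\mu\in M_L$, again by (EC.2).

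The best mean in $\mu$ is $\varepsilon+2(1+q)R$. The good arms are the leaders, the shadows and the marginal arm. Using $\kappa(1-q)=2$,
$$\alpha=q^2\kappa R+C_1+1,\qquad\beta=(1-q^2)\kappa R-1.$$
By (EC.1), $q^2/(1-q^2)<\gamma$, so $\alpha\le\gamma\beta$ for large $R$. Lemma EC.1 applies with $B=2RL$.

*The characteristic time.* Consider a point of $M_{cL}$ that differs from $\mu$ by less than $1/R$ at these $d+1$ arms:

- the needles, and one calibrator of $\theta'_i$ for each $i\in S_v$;
- leaders $0$ and $v$, shadow $(0,0)$, and the marginal arm.

Its parameter satisfies
$$|\theta_i|,|\theta_i'|\le c+2,\qquad\theta_i\le\kappa+1/R,\qquad\theta'_i\le\kappa+1/R+2\cdot\mathbf 1\{i\in S_v\}.$$
Also, $\vartheta_1$ and $\vartheta_2$ are within $c+1$ of $\varepsilon+2R$ and $\varepsilon+1-\omega$, respectively. We check that its answer is that of $\mu$.

Good arms stay good. A leader other than $v$ has mean at most
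$$\varepsilon+2R+(c+1)+qR(\kappa+3/R)+c\le\varepsilon+\kappa R+C_1.$$
A shadow has mean at most
$$\varepsilon+1-\omega+(c+1)+(\kappa R+1)+\omega(c+2)+c\le\varepsilon+\kappa R+C_1.$$
Leader $v$ obeys the same bound because $2(1+q)\le\kappa$. So do the remaining arms, because $\varepsilon$ is large. Hence the marginal arm is good. Leaders and shadows have means at least $\varepsilon-O(cR)$, so they are also good.

Bad arms stay bad. Calibrators have means at most $2c+2$, which is more than $\varepsilon$ below leader $v$. Comparing leaders $v$ and $0$ gives $qR\langle u_v,\theta'\rangle\ge2qR-2(c+1)$. Since $\omega\le qR$, this implies $\omega\langle u_v,\theta'\rangle\ge2\omega-2(c+1)$. Shadow $(v,k)$ therefore exceeds target $k$ by at least
$$(\varepsilon+1-\omega)-(c+1)+2\omega-2(c+1)-2c=\varepsilon+1.$$

Thus $T^*_{cL}(\mu)\le2(d+1)R^2/L^2$. ∎

## EC.2. Proofs of Theorem 2 and Theorem 3(a, b)

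We choose $\eta\le1/100$ as follows.

- **Task A.** Put $q_*=1-2(1+3\eta)/\kappa$ and $\varphi_*=(1+4\eta)\gamma/(1-3\eta\gamma)$. Require $q_*>0$, $3\eta\gamma\le1/2$, and
$$q_*^2\ge(1+3\eta)\frac{\gamma}{1+\gamma},\qquad2(1+3\eta)(1+\varphi_*)\le\kappa.\tag{EC.3}$$
At $\eta=0$, both inequalities are strict, because $1-2/\kappa>(1-2/\kappa)^2>\gamma/(1+\gamma)$.
- **Task B, $c>3$.** Require $2(1+3\eta)(1+\eta)\le\kappa$.
- **Task B, $2<c<3$.** Require $(1+\eta)r+1\le2/(3-c+11\eta)$. At $\eta=0$, this is strict because $r+1<2r$.

For Task B, set $\gamma=1$ wherever it appears in a constant. Write $T^*=T^*_{cL}(\mu)$, and let $n^*$ attain (2). Fix $\nu$ in the range of $\Psi$ with $\|\mu-\nu\|_\infty\le L$.

### EC.2.1. Preliminary: The Clean Event

We use two published results.

- *Kiefer and Wolfowitz (1960).* For finitely many vectors spanning $\mathbb R^D$, some distribution $\pi$ on at most $D(D+1)/2$ of them satisfies $a^\top V(\pi)^{-1}a\le D$ for all of them. Here $V(\pi)=\mathbb E_\pi[aa^\top]$.
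- *Matrix Chernoff bound (Tropp 2012).* Take $m$ independent positive semidefinite $d\times d$ matrices, each with mean $I$ and norm at most $d$. Their sum is at least $(m/2)I$, except with probability at most $de^{-m/(8d)}$.

Together they give a fixed multiset of $m=\lceil8d\log(4K/\delta)\rceil$ arms whose information matrix $V$ satisfies $a_j^\top V^{-1}a_j\le2d/m$ for all $j$. The pilot pulls these arms, and $\hat\mu$ is the least-squares fit.

The weights defining $\hat\mu_j$ have squared Euclidean norm at most $2d/m$, so their $\ell_1$ norm is at most $\sqrt{2d}$. The bias of $\hat\mu_j$ is thus at most $L\sqrt{2d}+L\le3$. Its noise exceeds $1$ in absolute value with probability at most $2e^{-m/(4d)}\le\delta/(2K)$. Hence $\|\hat\mu-\mu\|_\infty\le4$ with probability at least $1-\delta/2$.

After step 4 of Refine, $\|w\|_{1/n}\le x/\eta$. On the pilot event, (3) therefore has variance at most $17|n|x^2/\eta^2$. By Chebyshev's inequality, a block mean errs by more than $\eta x$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with conditional probability at most $\delta/(16K^2u^2)$.

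A round has at most $2K^2$ functions. A union bound over both threads gives an event $\mathcal E$, of probability at least $1-\delta$, on which the pilot succeeds and every estimate satisfies $|Z(w)-\langle w,\mu\rangle|\le\eta x$. We work on $\mathcal E$ from now on.

### EC.2.2. Step 1: Correctness

Every interval contains $f(\mu)$. Hence $\mu\in P$, and LinCERT is $\delta$-PAC.

At the start of a round with scale $x$, the interval of an unresolved function has half-width $b\le(1+3\eta)x$. Being unresolved means $|z|+b\le2b/(1-q)$, so
$$|f(\mu)|\le2(1+3\eta)x/(1-q).\tag{EC.4}$$
If instead $f$ is resolved, then for all $\lambda\in P$,
$$q<f(\lambda)/f(\mu)<1/q,\tag{EC.5}$$
where $1/0=\infty$.

### EC.2.3. Step 2: Small Characteristic Time

Put $A=8+9\gamma$, and suppose that
$$(A+c+1)L\sqrt{T^*}\le\eta.\tag{EC.6}$$
We show that Thread 1 determines the answer in $O(\Lambda)$ rounds, each with $|n|\le A^2T^*$. The same argument covers the call with $\varepsilon=0$ in Task B.

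Let $H$ be the set of vectors $v$ in the range of $\Psi$ with $\|v\|_{n^*}\le1$. For $v\in H$ and $\|e\|_\infty\le cL$, we have $\|\nu+v+e-\mu\|_{n^*}\le1+\eta<\sqrt2$. By (2),
$$\nu+v+e\text{ has the same answer as }\mu.\tag{EC.7}$$
Use tildes for the gaps and margins of $\nu$, and let $b$ be a best arm of $\nu$. Write $f_{jk}(\lambda)=\lambda_j-\lambda_k-\varepsilon$.

*Margins.* Taking $v=0$ and extreme values of $e$ in (EC.7) gives
$$f_{jk}(\nu)\le-2cL\quad(k\text{ good},\ j\ne k),\qquad f_{bk}(\nu)>2cL\quad(k\text{ bad}).\tag{EC.8}$$
The gaps of $\mu$ and $\nu$ differ by at most $2L\le\tilde\beta$. In Task A, it follows that $\tilde\alpha\le\gamma\beta+2L\le(1+2\gamma)\tilde\beta$.

*Widths.* Now take $e=0$ and $\pm v$ in (EC.7). For good $k$, we get $|v_j-v_k|\le|f_{jk}(\nu)|$. Applying this twice with the lowest good arm gives
$$|v_j-v_b|\le\tilde\Delta_j+2\tilde\alpha\quad\text{for all }j.$$
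In Task B, or if only one arm is good, arm $b$ stays best. The display then holds with $\tilde\alpha=0$, and we use that value.

The display implies $\max_j(\nu_j+v_j)\le\nu_b+v_b+2\tilde\alpha$. A bad arm $k$ stays bad under $\pm v$, so $|v_k-v_b|\le f_{bk}(\nu)+2\tilde\alpha$. Consequently,
$$|v_j-v_k|\le\tilde\Delta_j+f_{bk}(\nu)+4\tilde\alpha\quad(k\text{ bad}).\tag{EC.9}$$

*Induction over rounds.* We claim that, at the start of a round with scale $x$, every remaining function has $|f(\nu)|\le1.1x$. Initially, $|f(\nu)|\le16+2L\le22$, so the claim holds.

Suppose it holds at scale $x$, and that $f_{jk}$ remains. If $k$ is bad, then $f_{bk}(\mu)>0$ by (EC.8), so $f_{bk}$ also remains. Whether $k$ is good or bad, (EC.8) gives $1.1x\ge2cL$, and hence $x\ge3L$.

For bad $k$, we have $\tilde\beta\le f_{bk}(\nu)\le1.1x$ and $\tilde\Delta_j=f_{bk}(\nu)-f_{jk}(\nu)\le2.2x$. With (EC.9), every remaining pair therefore satisfies $\sup_{v\in H}|v_j-v_k|\le Ax$.

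Lemma 1 with $L=0$ now gives weights with $\Psi^\top w=\Psi^\top y$ and $\|w\|_{1/n}\le x$, for $n=A^2n^*$. By (EC.6), $L\|w\|_1\le L\sqrt{|n|}\,x\le\eta x$. Hence $L\|w-y\|_1\le\eta x+2L\le x$, and $A^2n^*$ is feasible in (1).

The design actually chosen is no larger, so its weights also satisfy $L\|w\|_1\le\eta x$. Each new interval is thus centered within $2\eta x$ of $f(\nu)$. If it contains zero, then $|f(\nu)|\le(1+3\eta)x\le1.1(1-\eta)x$. This proves the claim.

*Number of rounds.* While any function remains, one with $|f(\mu)|\ge\xi$ remains: either $f_{jk}$ with $k$ good, or $f_{1k}$ with $k$ bad. By (EC.4), $x\ge\xi/3$ in every round. The call therefore ends after $O(\Lambda)$ rounds, with every arm classified throughout $P$.

### EC.2.4. Step 3: When Refine Succeeds

From now on, suppose that (EC.6) fails. Then
$$L^{-2}\le CT^*,\qquad\xi^{-2}\le CT^*.\tag{EC.10}$$
If $\xi\ge L$, the second bound follows from the first. If $\xi<L$, moving one arm by slightly more than $\xi$ changes the answer and stays in $M_{cL}$. In that case, $T^*\ge2/\xi^2$.

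Let $k^*$ attain $\alpha$, with $k^*=1$ if only arm 1 is good. Define
$$\zeta=\eta\min(1,\gamma)\,\xi/5,\qquad n^\circ=n^*+\zeta^{-2}(e_1+e_{k^*}).$$
By (EC.10), $|n^\circ|\le CT^*$. Call $\lambda\in M_{cL}$ *plausible* if $\|\lambda-\mu\|_{n^\circ}\le1$. A plausible point has the same answer as $\mu$, and is within $\zeta$ of $\mu$ at arms $1$ and $k^*$.

**Lemma EC.3.** Suppose that $|f(\mu)|\ge\zeta$ and $f(\lambda)/f(\mu)\ge-\varphi$ for all $f\in F$ and all plausible $\lambda$, where $\varphi\ge0$. Then Refine$(F,q,T)$ resolves every function in each of these cases.

(i) $2(1+3\eta)(1+\varphi)\le(1-q)\kappa$ and $T\ge\kappa^2|n^\circ|$.

(ii) $2<c<3$, $q=0$, $\varphi\le\eta$, every function has the form $\lambda_j-t$, and $T\ge36|n^\circ|+m_\Psi(r)/(\eta L)^2$.

*Proof.* By (EC.4), an unresolved function forces $x\ge(1-q)\zeta/3\ge1/T$. It remains to show that (1) has value at most $T$ in every round.

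(i) Let $n=\kappa^2n^\circ$, and take $h\in M_L$ with $\|h\|_n\le1$. Both points $\mu\pm\kappa h$ are plausible. With (EC.4), this gives
$$\kappa|\langle y,h\rangle|\le(1+\varphi)|f(\mu)|\le\kappa x$$
for every unresolved $f$. Hence $\rho_n(y)\le x$.

(ii) Put $x_c=2L/(3-c+11\eta)$.

*Scales $x>x_c$.* Place weight $(\eta L)^{-2}$ on each arm of a set $S$ attaining $m_\Psi(r)$. If $h\in M_L$ and $\|h\|_n\le1$, the linear part of $h$ is at most $(1+\eta)L$ in absolute value on $S$. Thus $\|h\|_\infty\le r(1+\eta)L+L\le x_c$, and this design is feasible.

*Scales $x\le x_c$.* Let $\lambda_j-t$ be unresolved. We treat the case $g:=t-\mu_j>0$, since the other is its mirror image. By (EC.4), $(1+\eta)g\le3x$. We claim that
$$t+\eta g\le\nu_j+L+\kappa x.\tag{EC.11}$$
In the first round this holds because $g\le16$, $x=20$ and $\kappa>1$.

In a later round, let $x^-=x/(1-\eta)$, and let $w$ be the previous weights. The previous interval contains zero, so
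$$t+\eta g\le\langle w,\mu\rangle+L\|w-e_j\|_1+5\eta x^-.$$
If $w=e_j$, then (EC.11) follows from $\mu_j\le\nu_j+L$.

Otherwise, $|w_j|<\eta$ by step 4 of Refine. The constraint $L\|w-e_j\|_1\le x^-$ then gives $(1-\eta)L\le x^-$ and $L\|w\|_1\le x^--(1-2\eta)L$. Since $\langle w,\mu\rangle\le\nu_j+L\|w\|_1$,
$$t+\eta g\le\nu_j-L+(2+8\eta)x^-\le\nu_j-L+(2+11\eta)x.$$
For $x\le x_c$, this proves (EC.11).

Now let $n=36n^\circ$. Suppose that $h\in M_L$ has $\|h\|_n\le1$ and $h_j>x$. Put $s=(t+\eta g-\mu_j-\kappa x)_+$. By (EC.11), $\mu+se_j\in M_L$, so $\lambda=\mu+se_j+\kappa h$ lies in $M_{cL}$.

Since $s\le3x<3h_j$, we have $\|\lambda-\mu\|_{n^\circ}\le(3+\kappa)/6<1$. Thus $\lambda$ is plausible, yet $\lambda_j>t+\eta g$. This contradicts the hypothesis, so $\rho_n(e_j)\le x$. ∎

In Steps 4 and 5, $T$ is a power of two that is at least $32(1+\gamma)$ and meets the relevant bound of Lemma EC.3. In particular, $1/T\le\zeta$.

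### EC.2.5. Step 4: Task A

Put $\bar\alpha=\max\{\alpha,\min(1,\gamma)\xi\}$, so that $\zeta\le\eta\bar\alpha$ and $\bar\alpha\le\gamma\beta$. If $\bar\alpha>16(1+\gamma)$, then $\alpha,\beta>16$ and the pilot alone determines the answer. We may therefore assume $2\bar\alpha\le T$.

A plausible $\lambda$ satisfies
$$\max_j\lambda_j\le\mu_1+\bar\alpha+\zeta.\tag{EC.12}$$
Indeed, arm $k^*$ stays good, and if it is the only good arm, it stays best. Since the answer is unchanged,
$$\lambda_k\ge\mu_1-\zeta-\varepsilon\quad(k\text{ good}),\qquad\lambda_k\le\mu_1+\bar\alpha+\zeta-\varepsilon\quad(k\text{ bad}).\tag{EC.13}$$

*Bisection.* By (EC.12) and Lemma EC.3(i) with $\varphi=0$, the lower half is kept at every midpoint $t\ge\mu_1+\bar\alpha+\zeta$. It is never kept at a midpoint $t\le\mu_1$. Therefore $\mu_1\le t_0\le\mu_1+\bar\alpha+2\zeta$.

For the power of two $a\in[\bar\alpha,2\bar\alpha)$, the grid contains points
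$$t_1\in[\mu_1-3\eta\bar\alpha,\ \mu_1-\zeta],\qquad t_2\in[\mu_1+\bar\alpha+\zeta,\ \mu_1+(1+3\eta)\bar\alpha].$$
Consider the three calls for this pair.

*Call (A1).* For good $k$, we have $f(\mu)\ge\zeta$, and $f(\lambda)\ge0$ for plausible $\lambda$ by (EC.13). For bad $k$, we have $f(\mu)\le-(1-3\eta\gamma)\beta\le-\zeta$ and $f(\lambda)\le(1+4\eta)\bar\alpha$. By (EC.3), Lemma EC.3(i) applies with $\varphi=\varphi_*$. Hence $\hat G=G_\varepsilon(\mu)$.

*Call (A2).* Each function is at most $-\xi$ at $\mu$ and nonpositive at plausible points. All are resolved, so every good arm is good throughout $P$.

*Call (A3).* Each function is at most $-\zeta$ at $\mu$. By (EC.12) and (EC.13), it is nonpositive at plausible points. Lemma EC.3(i) applies with $q=q_*$ and $\varphi=0$. By (EC.5), for every $\lambda\in P$ and every bad $k$,
$$t_2-\lambda_1<\frac{(1+3\eta)\bar\alpha}{q_*},\qquad t_2-\varepsilon-\lambda_k>q_*(\bar\alpha+\beta).$$
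Subtracting and using (EC.3) gives $\lambda_1-\lambda_k>\varepsilon$. Every bad arm is thus bad throughout $P$, and LinCERT stops.

### EC.2.6. Step 5: Task B

We use Lemma EC.3(i) if $c>3$, and Lemma EC.3(ii) if $2<c<3$. A plausible $\lambda$ has best arm 1 and $|\lambda_1-\mu_1|\le\zeta$. As in Step 4, bisection gives $t_0\in[\mu_1,\mu_1+2\zeta]$. For $a\in[\zeta,2\zeta)$, the grid contains points
$$t_1\in[\mu_1-3\zeta,\ \mu_1-\zeta],\qquad t_2\in[\mu_1+\zeta,\ \mu_1+3\zeta].$$

The functions $\lambda_1-t_i$ have absolute value at least $\zeta$ at $\mu$. They never take the opposite sign at a plausible point. For $j\ne1$, the functions $\lambda_j-t_i$ and $\lambda_j-t_i+\varepsilon$ have absolute value at least $\xi-3\zeta$ at $\mu$. At a plausible point, they cross zero by at most $4\zeta\le\eta(\xi-3\zeta)$.

The lemma therefore applies with $\varphi=\eta$. Call (B1) gives $J=[K]\setminus\{1\}$ and certifies $\lambda_j<t_1<\lambda_1<t_2$ for $j\ne1$. Call (B2) certifies $\lambda_j>t_2-\varepsilon$ for good $j\neq1$, and $\lambda_j<t_1-\varepsilon$ for bad $j$. These inequalities determine the answer.

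### EC.2.7. Step 6: Total Sample Count

An instance with a different answer differs from $\mu$ by at least $\xi/2$ at some arm. Hence $T^*\le8K/\xi^2$. Also, $m_\Psi(r)\le K$.

If (EC.6) holds, Step 2 shows that Thread 1 finishes within $O((T^*+1)\Lambda\log(K\Lambda/\delta))$ samples.

Otherwise, by (EC.10), Thread 2 succeeds at a budget $T\le C(T^*+1)$. For $2<c<3$, this bound is multiplied by $m_\Psi(r)$. In both cases, $\log T=O(\Lambda)$.

A budget $T$ involves $O(\log T)$ calls of $O(\log T)$ rounds each. Each round uses $O(T\log(K\Lambda/\delta))$ samples, and the budgets form a geometric sequence. Alternating between the threads at most doubles the count. Adding the pilot gives the stated sample bounds. ∎

## EC.3. Auxiliary Results

**Proof of Lemma 1.** The support function of $M_L$ at $y-w$ equals $L\|y-w\|_1$ if $\Psi^\top(y-w)=0$, and is infinite otherwise. The support function of $\{h:\|h\|_n\le1\}$ is $\|w\|_{1/n}$. Both convex sets contain $0$ in their relative interiors. For such sets, the support function of the intersection is the infimal convolution of the two support functions, and the infimum is attained (Rockafellar 1970, Corollary 16.4.1). ∎

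**Bounds on $m_\Psi(r)$.** We use the tensor-power idea of Barvinok (2014). The vectors $a_j^{\otimes k}$ span a space of dimension at most $D=\binom{d+k-1}{k}$. Applying the Kiefer–Wolfowitz theorem there gives a set $S$ of at most $D^2$ arms with
$$(a_j^\top\theta)^{2k}\le D\max_{i\in S}(a_i^\top\theta)^{2k}\quad\text{for all }j\text{ and }\theta.$$
So $D\le r^{2k}$ implies $m_\Psi(r)\le r^{4k}$.

For any $r>1$, the bound $D\le(e(1+k/d))^d$ shows that this condition holds when $k$ is a large enough multiple of $d$. For $r\ge3$, the bound $D\le(e(1+d/k))^k$ shows that $k=\lceil6d/r^2\rceil$ suffices. ∎

**Proof of Theorem 3(c).** By (2), every $\lambda\in M_L$ with a different answer satisfies $\|\lambda-\mu\|_\infty^2\ge2/T_L^*$. In round $i$, estimate all means to accuracy $x=2^{-i}$, with total risk $\delta/(2i^2)$. This takes $O(K4^i\log(Ki/\delta))$ samples.

Stop when all points of $M_L$ within distance $x$ of the estimates share one answer. If all estimates are accurate, this answer is correct, and stopping occurs once $4x^2<2/T_L^*$. Summing over rounds gives the bound. ∎
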